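\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\Alt}{\mathfrak{A}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Flag}{Flag}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Lower bounds for flag transport formulas}
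\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Lim and Ye study two embedded metrics on real flag manifolds. For both, geodesics come from exponentials of $n\times n$ matrices, while parallel transport comes from a linear system as large as the dimension $N$ of the manifold. We ask how far an exact formula can shrink this system.

For the modified metric we treat all partial flag manifolds with at least three blocks. Outside three families where radicals suffice, a formula built from eigenvalues, radicals, exponentials and integrals must solve an eigenvalue problem of order $r$, and this order is enough. Here $r$ is the degree of an explicit factor of a characteristic polynomial. It equals $k(3k-1)/2$ for three blocks of size $k\ge2$, and $3k^2/4-O(k)$ for the canonical Stiefel manifold of $k$-frames in $\R^n$ with $n\ge 2k-1$.

For the classical metric on $\Flag(k,2k;n)$, $k\ge2$, the transport equation along almost every geodesic has differential Galois group $\SO(R)$, where $R=k^2+2k\min(n-2k,2k-1)-1$. Peano--Baker series of order $R$ are then necessary and sufficient, and $R=N-1$ if $n<4k$.
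\end{abstract}
\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Fix integers $0<n_1<\dots<n_d<n$. A point of $\Flag(n_1,\dots,n_d;n)$ is a chain of subspaces of $\R^n$ with these dimensions. Equivalently, it is an orthogonal decomposition of $\R^n$ into $d+1$ summands, whose dimensions $m_1,\dots,m_{d+1}$ we call the \emph{block sizes}. The manifold has dimension
\[
N=\sum_{i<j}m_im_j .
\]
Lai, Lim and Ye \cite{LLY22} embed it in a product of Grassmannians by recording either the first $d$ summands or all of them. The first choice induces the \emph{classical metric}. The second induces the \emph{modified metric}, which is the usual quotient metric up to scale.

For both metrics they write the geodesics with exponentials of matrices of size at most $n$. Their description of parallel transport is much larger. It is a Peano--Baker series of a vectorized system for the classical metric, and a constant coefficient system in $N$ unknowns for the modified one. One may hope for transport formulas as small as the geodesic formulas. We show that in general there are none, and we find the least possible size in the following cases. The two notions of formula are defined in Section~\ref{sec:prelim}.

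\begin{enumerate}[(1)]
\item \emph{Classical metric} (Theorem~\ref{thm:classical}). Along almost every geodesic of $\Flag(k,2k;n)$, $k\ge2$, transport can be written with Peano--Baker series of order $s$ exactly when
\[
s\ge k^2+2k\min(n-2k,\,2k-1)-1 .
\]
Algebraic functions, integrals and nested series are allowed. For $n<4k$ the bound is $N-1$, so the only possible saving is to split off the velocity of the geodesic.

\item \emph{Modified metric} (Theorem~\ref{thm:modified}). Suppose that $d\ge2$, that the flags are not complete, and that the block sizes are not $(m,1,1)$, $(m,2,1)$ or $(m,1,1,1)$ in any order. Then transport has a formula using eigenvalue problems of order $s$ exactly when $s\ge r$, where $r$ is the degree of the polynomial \eqref{eq:P}. We compute $r$ for $d=2$, and to within $n/2$ in general. It is $N/2-O(n)$ for blocks of equal size. In the excluded cases transport needs no larger eigenvalue problem than the geodesic does.
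\end{enumerate}

Edelman, Arias and Smith \cite{EAS98} gave a small transport formula for Grassmannians and asked for an equally cheap one for Stiefel manifolds. The closest later work is that of Nguyen and Sommer \cite{NS24}. For Stiefel manifolds of $k$-frames, and for flag manifolds with the quotient metric and $n_d=k$, they reduce transport to the exponential of an operator on a space of dimension $O(k^2)$, whose action they approximate efficiently. For other metrics on quotients they obtain equations with variable coefficients. Our bounds concern exact formulas and do not limit such approximations. Wang and Lim \cite{WL26} use differential algebra to rule out a closed form for a different object, the Stiefel geodesic joining two given points.

\section{Preliminaries}\label{sec:prelim}

\subsection{transport equations}
Divide the indices $1,\dots,n$ into consecutive blocks of sizes $m_1,\dots,m_{d+1}$. Let $\fm\subseteq\so(n)$ consist of the matrices with zero diagonal blocks, and let $\pi$ be the orthogonal projection onto $\fm$. Following \cite{LLY22}, a curve of flags is represented by an orthogonal frame $V(t)$ with $\dot V=V\Lambda$ and $\Lambda(t)\in\fm$. A vector field along it is represented by a function $X(t)\in\fm$. The embedded vector has components $V[X,J_j]V^\tp$, where the diagonal matrix $J_j$ equals $1$ on block $j$ and $-1$ elsewhere.

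For the modified metric, \cite[Section~4 and Appendix~B]{LLY22} shows that geodesics have constant $\Lambda=A$, and that parallel fields are
\begin{equation}\label{eq:modified}
X(t)=\exp(tL_A/2)X(0),\qquad L_AX\coloneqq\pi[X,A].
\end{equation}
The operator $L_A$ on $\fm$ is skew-symmetric.

For the classical metric with $d=2$, write
\[
A=\Lambda_{12},\quad b=\Lambda_{13}/\sqrt2,\quad c=\Lambda_{23}/\sqrt2,\qquad
u=\sqrt2X_{12},\quad v=X_{13},\quad w=X_{23}.
\]
By \cite[Proposition~3.9 and Appendix~A]{LLY22}, the geodesic and transport equations are
\begin{align}
\dot A&=0, & \dot b&=Ac, & \dot c&=-A^\tp b,\label{eq:geodesic}\\
\dot u&=-vc^\tp+bw^\tp, & \dot v&=uc, & \dot w&=-u^\tp b.\label{eq:classical}
\end{align}
The system \eqref{eq:classical} is skew-symmetric. It has the solution $(A,b,c)$, which we call the \emph{velocity}.

\subsection{eigenvalue formulas}
We work with meromorphic functions of $(t,A)$ on a connected open subset of $\C\times(\fm\otimes\C)$, which may be shrunk when convenient. A finite set of such functions has an \emph{eigenvalue formula of order $s$} if it lies in the last field of a chain
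\[
\C(t,A)=F_0\subseteq F_1\subseteq\dots\subseteq F_l,\qquad F_{i+1}=F_i(\theta_i),
\]
in which every step is of one of the following kinds:
\begin{enumerate}[(a)]
\item $\theta_i$ has degree at most $s$ over $F_i$;
\item a positive power of $\theta_i$ lies in $F_i$;
\item $\theta_i$ is transcendental over $F_i$ and its partial derivatives lie in $F_i(\theta_i)$.
\end{enumerate}
Every $F_i$ is closed under differentiation. Steps (b) and (c) include radicals, exponentials, logarithms and integrals, the last meaning functions whose partial derivatives all lie in $F_i$. This slightly enlarges Khovanskii's solvability by $s$-quadratures \cite{Kh14}. A formula of order $s$ may use matrix products, inverses and QR decompositions of any size. It may also use any number of eigenvalue and singular value decompositions, exponentials and logarithms of $s\times s$ matrices, nested in any way.

We use Kolchin's theorem on exponentials \cite{Ko68}. If $E\supseteq\C$ is a field of meromorphic functions closed under differentiation, and $\xi_1,\dots,\xi_r$ are nonzero with logarithmic derivatives in $E$, then
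\begin{equation}\label{eq:kolchin}
\operatorname{trdeg}_E E(\xi_1,\dots,\xi_r)=r-\rank\{\alpha\in\Z^r:\xi_1^{\alpha_1}\cdots\xi_r^{\alpha_r}\in E\}.
\end{equation}
A matrix exponential might conceivably be found without finding the eigenvalues. The next lemma excludes this. We write $\Alt_r$ for the alternating group.

\begin{lemma}[eigenvalue criterion]\label{lem:eigen}
Let $P\in\C(A)[x]$ be irreducible of degree $r\ge5$, with roots $\omega_1^2,\dots,\omega_r^2$ and Galois group containing $\Alt_r$. If every $\ii\omega_j$ is an eigenvalue of $L_A$, then the entries of $\exp(tL_A/2)$ have no eigenvalue formula of order less than $r$.
\end{lemma}

\begin{proof}
Take a chain of order $s<r$. The Galois group of $P$ over each $F_i$ contains $\Alt_r$. Indeed, step (a) passes to a subgroup of index less than $r$, and $\Alt_r$ has no proper subgroup of such an index. Step (b) passes to a normal subgroup with abelian quotient. Step (c) leaves the group unchanged.

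Put $E_i=F_i(\omega_1,\dots,\omega_r)$ and $\xi_j=e^{\ii t\omega_j/2}$. Let $\delta_i$ be the transcendence degree of the $\xi_j$ over $E_i$. The Galois group of $E_i/F_i$ acts on the $\omega_j$ by signed permutations. It commutes with differentiation, and a function is determined up to a constant factor by its logarithmic derivatives. Hence it preserves the lattice in \eqref{eq:kolchin} for $E=E_i$.

Let $\Pi$ be the orthogonal projection of $\R^r$ onto the span of this lattice. Since $\Alt_r$ is $3$-transitive, the numbers $\Pi_{jj}$, $\lvert\Pi_{jk}\rvert$ and $\Pi_{jk}\Pi_{kl}\Pi_{lj}$ do not depend on the distinct indices $j,k,l$. After changing signs of coordinates, all off-diagonal entries of $\Pi$ are therefore equal. The eigenspaces of such a matrix have dimension $1$, $r-1$ or $r$. Thus
\[
\delta_i\in\{0,1,r-1,r\}.
\]

For $i=0$ the lattice consists of the linear relations among the $\omega_j$. If $\delta_0\le1$, then $\omega_1^2/\omega_2^2$ is a positive rational number. An automorphism exchanging the two roots shows that this number is $1$, which is impossible. So $\delta_0\ge r-1\ge4$. Each step lowers $\delta_i$ by at most one, and hence $\delta_l\ge r-1$. But the $\xi_j$ are eigenvalues of $\exp(tL_A/2)$, so $\delta_l=0$ if $F_l$ contains its entries.
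\end{proof}

\subsection{Peano--Baker formulas}
The Peano--Baker series of an $s\times s$ matrix function $M(t)$ sums to a fundamental matrix of $\dot\zeta=M\zeta$. A finite set of functions of $t$ has a \emph{Peano--Baker formula of order $s$} if it lies in the last field of a finite chain of fields of meromorphic functions on a disc, starting at $\C(t)$. Each step may adjoin an algebraic element, an integral, or the entries of a fundamental matrix of a system of size at most $s$ over the preceding field. Exponentials have order $1$. All complex constants are available, so the formula may be tailored to a single geodesic.

We refer to \cite{PS03} for differential Galois theory. The next argument goes back to Singer \cite{Si85}.

\begin{lemma}[Peano--Baker criterion]\label{lem:PB}
Let $K\supseteq\C$ be a differential field of meromorphic functions on $\C$. If a linear system over $K$ has Galois group $\SO(R,\C)$ with $R\ge7$, then its fundamental matrix has no Peano--Baker formula of order less than $R$.
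\end{lemma}

\begin{proof}
Adjoin $K$ to each field of a chain of order $s<R$, and regard $t$ as an integral over $K$. Algebraic steps do not change the connected group $\SO(R,\C)$. Any other step is a Picard--Vessiot extension, whose group $H$ is abelian or lies in $\mathrm{GL}(s,\C)$. It replaces $\SO(R,\C)$ by a normal subgroup, and the quotient is also a quotient of $H$. If this subgroup were proper, the simple algebra $\so(R,\C)$ would be a quotient of the Lie algebra of $H$. By Levi's theorem it would have a faithful representation of dimension $s<R$, which is false for $R\ge7$. So the Galois group over the last field is still $\SO(R,\C)$, and that field contains no fundamental matrix.
\end{proof}

\section{Transport formulas for the classical embedding}

\subsection{skew-symmetric systems and their deformations}
Let $a_1,\dots,a_k\in\R$ be linearly independent over $\Q$, let $\varphi_1,\dots,\varphi_k\in\R$, and put
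\[
z_j=e^{\ii(a_jt+\varphi_j)},\qquad \cL=\C[z_1^{\pm1},\dots,z_k^{\pm1}],\qquad K=\C(z_1,\dots,z_k).
\]
Consider $\dot\zeta=M\zeta$, where $M$ is an $N\times N$ matrix over $\cL$ that is real and skew-symmetric for real $t$. Let $\Phi$ be the fundamental matrix with $\Phi(0)=I$. We identify solutions with their initial values, so the Galois group $G$ over $K$ lies in $\SO(N,\C)$.

Orthogonality refers to the bilinear form $\langle x,y\rangle=x^\tp y$. A subspace $E\subseteq\C^N$ is called \emph{real} if it is stable under conjugation. The group $\SO(E)$ then acts trivially on $E^\perp$, and we identify its Lie algebra with $\wedge^2E$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[\upshape(i)]
\item If $f\in\cL^N$, every solution of $\dot\zeta=M\zeta+f$ in $K^N$ lies in $\cL^N$. This holds for any square matrix $M$ over $\cL$.
\item The group $G$ is reductive and stable under conjugation. It is determined by its invariants in the tensor powers of $\C^N$. A tensor $y$ is invariant if and only if $\Phi y$ has entries in $\cL$.
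\end{enumerate}
\end{lemma}

\begin{proof}
The $h\in\cL$ with $h\zeta\in\cL^N$ form a nonzero ideal closed under $d/dt$. Distinct monomials are eigenvectors of $d/dt$ with distinct eigenvalues, so the ideal contains a monomial. This proves (i).

The map $h(t)\mapsto\overline{h(\bar t)}$ preserves $K$ and fixes $\Phi$, so $\overline G=G$. As $g^\tp=g^{-1}$ on $G$, the group is closed under conjugate transposition and is therefore reductive. A reductive group is the stabilizer of its invariant tensors \cite[Proposition~3.1]{De82}. The last assertion follows from the Galois correspondence and (i).
\end{proof}

Now suppose that $M=M_0+\varepsilon M_1$, where $M_0,M_1$ are of the same kind. Assume that $\varepsilon\in\R$ is transcendental over a subfield $F\subseteq\C$ containing $\ii$, the $a_j$ and the coefficients of $M_0,M_1$. We will use the following fact.
\begin{enumerate}
\item[($*$)] A finite homogeneous linear system over $F[\varepsilon]$ has a basis of solutions with entries in $F[\varepsilon]$ whose constant terms are linearly independent.
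\end{enumerate}
It holds because the kernel of a matrix over a principal ideal domain is a direct summand.

Let $\Phi_0$ and $G_0$ belong to $M_0$. Let $\cL[\Phi_0]$ be the ring generated by $\cL$ and the entries of $\Phi_0$, and put
\[
\Theta(t)=\int_0^t\Phi_0^{-1}M_1\Phi_0 .
\]
Let $\fl\subseteq\so(N,\C)$ be the Lie algebra generated by that of $G_0$ and by all matrices $\ell(\Theta)$. Here $\ell$ ranges over the linear functionals on the space of entire functions that vanish on $\cL[\Phi_0]$, and is applied entrywise. The next lemma combines specialization of Galois groups (compare \cite[Section~2.4]{Ka90}) with a first-order obstruction of Poincar\'e--Melnikov type.

\begin{lemma}[deformation]\label{lem:deform}
Suppose that $G\subseteq\SO(E)$ and $\wedge^2S\subseteq\fl$, where $E,S$ are real subspaces and $\dim S\ge3$. Put
\[
D=\{e\in S^\perp:\langle x,\Theta e\rangle\in\cL[\Phi_0]\text{ for all }x\in S\}.
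\]
If $\dim D\le\dim E^\perp$, then $G=\SO(E)$.
\end{lemma}

\begin{proof}
Fix a tensor power. The invariants of $G$ in it correspond to the solutions $T$ over $\cL$ of the induced system. Only finitely many monomials occur in these solutions. By ($*$) they have a basis of the form $T=T_0+\varepsilon T_1+\cdots$ with linearly independent $T_0$. Comparing powers of $\varepsilon$ gives
\[
T_0=\Phi_0y,\qquad \frac{d}{dt}\bigl(\Phi_0^{-1}T_1\bigr)=\dot\Theta\,y,
\]
where $y$ is a constant $G_0$-invariant tensor. Thus $\Theta y$ has entries in $\cL[\Phi_0]$, and $\fl$ annihilates $y$. Hence, in every tensor power, $G$ has at most as many independent invariants as $\fl$.

Decompose $\so(N,\C)=\wedge^2S\oplus(S\otimes S^\perp)\oplus\wedge^2S^\perp$ under $\wedge^2S$. The second summand is a sum of copies of the irreducible module $S$, and the third is trivial. So $\fl$ is the sum of its intersections with the three summands, and the second intersection is $S\otimes S'$ for some $S'\subseteq S^\perp$. Taking brackets gives $\wedge^2E'\subseteq\fl$, where $E'=S\oplus S'=S+\fl S$. The space $E'$ is real, since $\fl$ is stable under conjugation.

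If $e\perp E'$ and $x\in S$, every $\ell$ vanishes on $\langle x,\Theta e\rangle$. Thus $E'^\perp\subseteq D$ and $\dim E'\ge\dim E$. Therefore $G$ has no more invariants than $\SO(E)$, and the two groups agree by Lemma~\ref{lem:basic}.
\end{proof}

\subsection{a last block of size one}
From now on in this section the block sizes are $(k,k,m)$ with $k\ge2$. By the singular value decomposition we may assume $A=\diag(a_1,\dots,a_k)$. By \eqref{eq:geodesic}, the rows of $b$ and $c$ are
\[
b_j=\re(z_j\eta_j),\qquad c_j=\re(\ii z_j\eta_j),\qquad \eta_j\in\C^m .
\]
We choose the phase $\varphi_j$ so that the first entry $\beta_j$ of $\eta_j$ is real. Call the geodesic \emph{generic} if the $a_j$, the $\beta_j$, and the real and imaginary parts of the other entries of the $\eta_j$ are algebraically independent over $\Q$. These numbers, the phases and the two singular vector matrices form $N$ smooth parameters for the initial velocity. Hence almost every geodesic is generic.

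\begin{proposition}[one column]\label{prop:one}
If $m=1$ and the geodesic is generic, the Galois group of \eqref{eq:classical} is $\SO(E)$, where $E$ is the orthogonal complement of the velocity.
\end{proposition}

\begin{proof}
The velocity has entries in $\cL$, so $G\subseteq\SO(E)$. Let $M_0$ be obtained by setting $\beta_2,\dots,\beta_k$ to zero, and take $\varepsilon=\beta_2$. Put
\[
\omega=\sqrt{a_1^2+\beta_1^2},\qquad \xi_1=e^{\ii b_1/a_1},\qquad \xi_2=e^{\ii c_1/a_1},\qquad \xi_3=e^{\ii\omega t}.
\]
Substitution shows that the following is a basis of solutions for $M_0$. Here $j,l\ge2$, and components not listed are zero.
\begin{align*}
x_j^\pm&:\quad (u_{j1},v_j)=\xi_1^{\pm1}(1,\mp\ii),\\
y_l^\pm&:\quad (u_{1l},w_l)=\xi_2^{\pm1}(1,\mp\ii),\\
\tau^\pm&:\quad (u_{11},v_1,w_1)=\xi_3^{\pm1}(\beta_1^2,\,-a_1b_1\mp\ii\omega c_1,\,-a_1c_1\pm\ii\omega b_1),\\
\tau^0&:\quad (u_{11},v_1,w_1)=(a_1,b_1,c_1),\\
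e_{jl}&:\quad u_{jl}=1.
\end{align*}
If a monomial $\xi^\alpha$ lies in $K$, it is a unit of $\cL$ by Lemma~\ref{lem:basic}(i). Then $\alpha_1c_1-\alpha_2b_1+\alpha_3\omega\in\sum_j\Z a_j$, which forces $\alpha=0$. By \eqref{eq:kolchin} the $\xi_i$ are algebraically independent over $K$, and $G_0$ is the three-dimensional torus that scales them. Let $S$ be the span of the $x_j^\pm,y_l^\pm,\tau^\pm$. Then $S^\perp$ is spanned by $\tau^0$ and the $e_{jl}$, and it consists of the solutions over $\cL$.

For $\zeta=(u,v,w)$ we have
\begin{equation}\label{eq:pairing}
\begin{aligned}
\varepsilon\langle x_j^\pm,M_1\zeta\rangle&=\xi_1^{\pm1}\Bigl(b_jw_1\mp\ii\sum_{l\ge2}u_{jl}c_l\Bigr),\\
\varepsilon\langle y_l^\pm,M_1\zeta\rangle&=\xi_2^{\pm1}\Bigl(-v_1c_l\pm\ii\sum_{j\ge2}u_{jl}b_j\Bigr).
\end{aligned}
\end{equation}
We decide when such functions have integrals in $\cL[\Phi_0]$. Let $\kappa\in\{0,\pm1\}$, and let $f\in\cL$ contain $z_1$ only with exponents $-1,0,1$. The ring $\cL[\Phi_0]$ lies in $\bigoplus_\alpha\cL\xi^\alpha$, and each summand is closed under $d/dt$. So if $\xi_1^{\pm1}\xi_3^\kappa f$ has an integral in this ring, it has one of the form $\xi_1^{\pm1}\xi_3^\kappa g$ with $g\in\cL$. This means that
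\begin{equation}\label{eq:exact}
f=\dot g+\ii\kappa\omega g\pm\ii c_1g .
\end{equation}
Comparing the highest and lowest powers of $z_1$ shows that $g$ does not involve $z_1$. The same holds for $\xi_2$, with $-b_1$ in place of $c_1$. Note that $1,b_1,c_1$ are linearly independent over $\C[z_2^{\pm1},\dots,z_k^{\pm1}]$.

First take $\zeta=\tau^+$ or $\tau^-$. A nontrivial combination over $j$ of the first line of \eqref{eq:pairing}, with a fixed sign, has a nonzero $b_1$-term. This is excluded by \eqref{eq:exact}. So the $k-1$ integrals $\langle x_j^\pm,\Theta\zeta\rangle$ are linearly independent modulo $\cL[\Phi_0]$, and $\ell$ can take arbitrary values on them. The same holds for the second line, which has a nonzero $c_1$-term.

The algebra $\fl$ is a sum of weight spaces of $G_0$. For each choice of signs, $\spn_j(x_j^\pm)\wedge\zeta$ and $\spn_l(y_l^\pm)\wedge\zeta$ are full weight spaces of $\so(N,\C)$, and we have just seen that $\fl$ projects onto each of them. Hence
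\[
\spn(x_j^\pm,y_l^\pm)\wedge\spn(\tau^+,\tau^-)\subseteq\fl .
\]
These elements generate $\wedge^2S$.

Next let $\zeta=\gamma\tau^0+\sum\gamma_{jl}e_{jl}$ lie in $D$. Apply \eqref{eq:exact} with $\kappa=0$ to $f=\gamma b_jc_1-\ii\sum_l\gamma_{jl}c_l$. We get $g=-\ii\gamma b_j$ and then $\sum_l\gamma_{jl}c_l=\gamma a_jc_j$. So $\gamma$ determines $\zeta$, and $\dim D\le1$. Lemma~\ref{lem:deform} completes the proof.
\end{proof}

To add further columns we need an inhomogeneous version of this computation.

\begin{lemma}[forcing terms]\label{lem:forcing}
Let $m=1$ and let the geodesic be generic. Let $f$ be a $k\times k$ matrix with $f_{jl}\in\spn(z_j^{\pm1},z_l^{\pm1})$. If
\begin{equation}\label{eq:forced}
\dot u=-vc^\tp+bw^\tp+f,\qquad \dot v=uc,\qquad \dot w=-u^\tp b
\end{equation}
has a solution over $\cL$, then $f=v^0c^\tp-b(w^0)^\tp$ for some constant vectors $v^0,w^0$.
\end{lemma}

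\begin{proof}
The constant triple $(0,v^0,w^0)$ solves \eqref{eq:forced} with this forcing term, and $\spn(b_j,c_j)=\spn(z_j^{\pm1})$. Subtracting such a triple, we may assume that all $f_{jj}=0$. We must show that $f=0$.

Let $\sigma_j$ replace $z_j$ by $-z_j$ and change the signs of $v_j$, of $w_j$, and of the $j$th row and the $j$th column of $u$ and $f$. These commuting involutions preserve the space of quadruples $(u,v,w,f)$ under consideration, so we may assume that ours is a joint eigenvector. A term $z_l^{\pm1}$ in $f_{jl}$ or $f_{lj}$ is odd under $\sigma_j$ and even under the other involutions. Suppose that $f\ne0$. After renumbering, the quadruple is odd under $\sigma_1$ alone. Then $f$ is supported on its first row and column and does not involve $z_1$.

By ($*$) there is a nonzero quadruple with the same properties for the system $M_0$ in the preceding proof. For that quadruple, $g=u_{j1}-\ii v_j$ satisfies $f_{j1}=\dot g+\ii c_1g$ for $j\ge2$. As after \eqref{eq:exact}, $g$ does not involve $z_1$. Hence $g=0$ and $f_{j1}=0$. Likewise $f_{1l}=0$. So $(u,v,w)$ is a solution for $M_0$ over $\cL$, that is, a combination of $\tau^0$ and the $e_{jl}$. These are even under $\sigma_1$, a contradiction.
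\end{proof}

\subsection{a last block of any size}

\begin{theorem}[classical metric]\label{thm:classical}
Let $k\ge2$, $m=n-2k\ge1$ and
\[
R=k^2+2k\min(m,2k-1)-1 .
\]
Along every generic geodesic of $\Flag(k,2k;n)$ with the classical metric, the transport equation has Galois group $\SO(R,\C)$ over $K$. Parallel transport along it has a Peano--Baker formula of order $s$ if and only if $s\ge R$.
\end{theorem}

\begin{proof}
Let $Z$ be the space of constant solutions $(0,v,w)$ of \eqref{eq:classical}. In terms of rows, it is defined by $\langle v_j,c_l(t)\rangle=\langle b_j(t),w_l\rangle$ for all $j,l,t$. Compare the coefficients of the monomials $z_l^{\pm1}$. We find that $w_j-\ii v_j$ must be orthogonal to all the $2k$ vectors $\eta_l,\bar\eta_l$ except $\bar\eta_j$, and $w_j+\ii v_j$ to all of them except $\eta_j$. By genericity, each of these two lists has rank $\min(m,2k-1)$. Hence
\[
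\dim Z=2k\bigl(m-\min(m,2k-1)\bigr).
\]
Let $E$ be the orthogonal complement of $Z$ and the velocity. It is a real subspace of dimension $R$, and $G\subseteq\SO(E)$.

For $m=1$ equality is Proposition~\ref{prop:one}. For $m\ge2$, let $b',c'$ consist of the last $m-1$ columns of $b,c$. Let $M_0$ be obtained by setting them to zero, and let $\varepsilon$ be the real part of the second entry of $\eta_1$. Then $M_0$ is the system for $m=1$ together with the equations $\dot v'=\dot w'=0$ for the last $m-1$ columns of $v,w$. By Proposition~\ref{prop:one}, $G_0=\SO(S)$, where $S^\perp$ is spanned by the velocity of the one-column system and the coordinates $v',w'$.

Let $e\in D$ have components $v',w'$. The component of $\varepsilon M_1\Phi_0e$ in the one-column system is $(f,0,0)$, where
\[
f=-v'c'^\tp+b'w'^\tp .
\]
By the definition of $D$, its pairing with each solution in $S$ has an integral in $\cL[\Phi_0]$. So does its pairing $\sum_ja_jf_{jj}$ with the velocity. Variation of constants gives a solution of the one-column system \eqref{eq:forced} over $\cL[\Phi_0]$. The reductive group $G_0$ has a fixed point in the affine space of solutions, and this point has entries in $\cL$ by Lemma~\ref{lem:basic}(i). Lemma~\ref{lem:forcing} now gives vectors $v^0,w^0$ with
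\[
\bigl(0,[v^0,v'],[w^0,w']\bigr)\in Z .
\]
Thus $\dim D\le1+\dim Z=\dim E^\perp$, and Lemma~\ref{lem:deform} gives $G=\SO(E)$.

Since $R\ge7$, Lemma~\ref{lem:PB} gives the lower bound. For the upper bound, adjoin the $z_j$ and restrict \eqref{eq:classical} to the orthogonal complement in $K^N$ of $Z$ and the velocity. This is a system of size $R$. Finally, the frame $V(t)$ is built from exponentials \cite[Proposition~3.9]{LLY22}, so both bounds hold equally for $X(t)$ and for the embedded vector field.
\end{proof}

\section{Transport formulas for the modified embedding}

The modified metric does not depend on the order of the blocks. In this section we assume $m_1\ge\dots\ge m_{d+1}$, and we call $\mu=(m_1,\dots,m_{d+1})$ the \emph{type}. Unless stated otherwise there are at least three blocks. Writing $y_+=\max(y,0)$, we put
\[
p=n-m_1,\qquad q=n-m_1-m_2,\qquad e_j=(2m_j-n+1)_+ .
\]
Only $e_1$ can be positive. For indices $u,v$ in different blocks, the \emph{edge} $E_{uv}\in\fm$ has entries $1$ at $(u,v)$, $-1$ at $(v,u)$, and $0$ elsewhere.

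\subsection{frequency polynomials}
If $\pm\ii\omega$ are eigenvalues of a real skew-symmetric matrix and $\omega>0$, we call $\omega$ a \emph{frequency}. Suppose the matrix depends linearly on $A\in\fm$. Its \emph{frequency polynomial} is the monic polynomial in $x$ whose roots, for generic $A$, are the squared frequencies with multiplicity. Its degree is half the generic rank, its coefficients are polynomials in $A$, and $x$ does not divide it.

Let $\chi$ be the frequency polynomial of $L_A$, and let $\rho=\deg\chi$. Let $\psi_j$ be that of the matrix $A_{\hat\jmath}$ obtained from $A$ by deleting block row and block column $j$. Its degree is the largest number of disjoint edges avoiding block $j$, namely
\begin{equation}\label{eq:nu}
\nu_j=\min\bigl(\lfloor(n-m_j)/2\rfloor,\ n-m_j-\max_{i\ne j}m_i\bigr).
\end{equation}

Suppose the indices are divided into parts and $A$ has no entry joining different parts. Then $L_A$ preserves the span of the edges inside any one part, and the span of the edges joining any two parts. In particular, if $A$ is a weighted sum of disjoint edges, a direct computation on these spans gives all the squared frequencies.
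\begin{enumerate}
\item[($\dagger$)] Two edges with weights $a,c$ contribute $(a+c)^2$ and $(a-c)^2$ if they meet four blocks, $a^2+c^2$ if they meet three, and nothing if they meet two. An edge with weight $a$ and an uncovered index contribute $a^2$ if they meet three blocks, and nothing otherwise.
\end{enumerate}

Factors will always be monic in $x$ and taken over $\C(A)$. For a factor $Q$, let $\sigma_Q(A)$ be the sum of its roots. Part (ii) below is a form of G{\aa}rding's description of the lineality space of a hyperbolic polynomial \cite{Ga59}.

\begin{lemma}[factors]\label{lem:factor}
Let $Q\ne1$ be a factor of $\chi$ or of some $\psi_j$.
\begin{enumerate}[\upshape(i)]
\item $Q$ is invariant under conjugation of $A$ by $H=\prod_i\SO(m_i)$, and $\sigma_Q$ is a nonzero positive semidefinite quadratic form on $\fm$.
\item If $\sigma_Q$ vanishes on one edge between blocks $i$ and $l$, then $Q$ does not depend on the block $A_{il}$.
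\end{enumerate}
\end{lemma}

\begin{proof}
By Gauss's lemma the coefficients of $Q$ are polynomials, and $Q$ is homogeneous when $x$ has degree $2$. The connected group $H$ permutes the finitely many factors and so fixes each of them. For real $A$ the roots are nonnegative, and generically they are positive. This gives (i).

The zero set of $\sigma_Q$ is an $H$-invariant subspace. If it contains one edge between blocks $i$ and $l$, it contains every matrix $B$ supported between these blocks. Then $\sigma_Q(A+yB)=\sigma_Q(A)$ for all real $y$. The roots of $Q$ stay bounded on this line, so its coefficients are bounded polynomials in $y$, hence constant.
\end{proof}

\begin{lemma}[small factors]\label{lem:small}
Each $\psi_j$ is irreducible, and $\psi_j^{e_j}$ divides $\chi$. If $e_j=0$, then $\psi_j$ does not divide $\chi$.
\end{lemma}

\begin{proof}
Suppose that $\psi_j=Q_1Q_2$. At an edge avoiding block $j$ there is exactly one nonzero root, so exactly one of $\sigma_{Q_1},\sigma_{Q_2}$ is positive. A combination of two such edges with a common index still has rank $2$. Hence the same form is positive on both edges. These edges form a connected graph, so one of the two forms vanishes on all edges. By Lemma~\ref{lem:factor}, that factor is $1$.

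Let $e_j>0$, and move block $j$ to the end. Consider
\[
A=\begin{bmatrix}A_{\hat\jmath}&B\\-B^\tp&0\end{bmatrix},\qquad
X=\begin{bmatrix}0&y\eta^\tp\\-\eta y^\tp&0\end{bmatrix},
\]
where $y\ne0$, $A_{\hat\jmath}y=\lambda y$ and $B\eta\in\C y$. Then $L_AX=-\lambda X$. The admissible $\eta$ form a space of dimension at least $m_j-(n-m_j)+1=e_j$. So $\psi_j^{e_j}$ divides $\chi$.

Let $e_j=0$. Choose an index $w$ in block $j$, and indices $u,v$ in two further blocks. Since $n-m_j-2\ge m_j-1$, the other indices $w'$ of block $j$ can be paired with distinct indices $u'\notin\{u,v\}$ outside block $j$. Put
\[
A=E_{uv}+\varepsilon E_{wu}+3\sum E_{w'u'} .
\]
Then $A_{\hat\jmath}$ has frequency $1$. We check that $L_A$ does not, for small $\varepsilon>0$. Take as parts the triple $\{w,u,v\}$, the pairs, and the remaining single indices. No single index lies in block $j$. So the triple, alone or with a single index, can contribute only $\sqrt{1+\varepsilon^2}$ or $\varepsilon$. On all other spans, ($\dagger$) shows that at $\varepsilon=0$ every eigenvalue has modulus $0$ or at least $2$. The claim follows by continuity.
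\end{proof}

The polynomial that governs parallel transport is
\begin{equation}\label{eq:P}
P\coloneqq\chi/\psi_1^{e_1},\qquad r\coloneqq\deg P=\rho-e_1\nu_1 .
\end{equation}

\subsection{the degree}
Delete one index from block $j$. This gives a type $\mu'$, whose data we mark with primes, and a subspace $\fm'\subseteq\fm$. For $A\in\fm'$, the operator $L_A$ is the direct sum of $L'_A$ and $-A_{\hat\jmath}$, the latter acting on the deleted column. For any $A$, the compression of $L_A$ to $\fm'$ is $L'_{A'}$, where $A'$ is the projection of $A$ to $\fm'$. Writing $x^*$ for an unspecified power of $x$, we obtain
\begin{equation}\label{eq:delete}
\chi|_{\fm'}=x^*\chi'\psi_j,\qquad \nu_j\le\rho-\rho'\le n-m_j .
\end{equation}
Put $N_*=N-(m_1-q)_+(m_2-q)_+$. Let $\bar\mu$ be the type obtained by replacing $m_1$ with $\bar m_1=\min(m_1,p-1)$, and mark its data with bars.

\begin{proposition}[degree]\label{prop:degree}
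We have $\bar N_*-\bar n\le2\bar\rho\le2r\le\bar N_*$. If there are three blocks, then
\begin{equation}\label{eq:three}
r=m_3(\bar m_1+m_2)-\frac{m_3(m_3+1)}2 .
\end{equation}
\end{proposition}

\begin{proof}
The kernel of $L_A$ contains $A$. It also contains every $X$ supported between blocks $1$ and $2$ with $A_{i1}X_{12}=0$ and $X_{12}A_{2i}=0$ for all $i\ge3$. These $X$ form a space of dimension at least $(m_1-q)_+(m_2-q)_+$. Hence $2\rho\le N_*-1$.

Delete an index from block $1$. We claim that
\begin{equation}\label{eq:drop}
N_*-N_*'\le2\nu_1+1 .
\end{equation}
By \eqref{eq:nu}, $2\nu_1=\min(2\lfloor p/2\rfloor,2q)$. If $m_1>m_3$, the left side is $p-(m_2-q)_+=\min(p,2q)$. If $m_1=m_3$ and there are at least four blocks, it is $p$, and $p\le2q$. For three equal blocks it is $p+1$, and $p=2\nu_1$. This proves \eqref{eq:drop}. Types with two blocks have $N_*=\rho=0$, so \eqref{eq:delete} and induction give $2\rho\ge N_*-n$. This settles the first assertion when $e_1=0$.

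If $e_1>0$, then $e_1'=e_1-1$, and $r\ge r'$ by \eqref{eq:delete}. Thus $r\ge\bar\rho$. If $e_1\ge2$, then $m_1>p$ and every $A$ is $H$-conjugate to a point of $\fm'$, so
\begin{equation}\label{eq:stable}
r=r'\qquad\text{when }e_1\ge2 .
\end{equation}
If $e_1=1$, then $2r\le N_*-1-2\nu_1\le\bar N_*$ by \eqref{eq:drop}. The first assertion follows.

For three blocks we have $\nu_1=m_3$ and $e_1=m_1-\bar m_1$. So it suffices to prove
\[
\rho=m_3(m_1+m_2)-m_3(m_3+1)/2 .
\]
The right side drops by $m_3$ when an index is deleted from block $1$ and the blocks are sorted again. Hence \eqref{eq:delete} gives the lower bound. For the upper bound, write $A=C-C^\tp$, where $C$ has only the blocks $A_{12},A_{23},A_{31}$. Write $X=Y-Y^\tp$ in the same way. Since $[Y,C^\tp]$ is block diagonal, $[Y,C]=0$ implies $L_AX=0$. Take $Y=C^{3i+1}$ for $0\le i<m_3$. The $(3,1)$ blocks $(A_{31}A_{12}A_{23})^iA_{31}$ of these matrices are generically independent. So $\dim\ker L_A\ge(m_1-m_3)(m_2-m_3)+m_3$, which is the required bound.
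\end{proof}

Suppose now that $m_1\ge2$ and $\mu\ne(2,1,1,1)$. We define the \emph{predecessor} $\mu'$ by deleting a block of size one if $\mu=(2,1,\dots,1)$ with $n\ge6$, and an index from block $1$ otherwise. The predecessor has at least three blocks. It has a block of size at least two unless it is $(1,1,1)$.

\begin{lemma}[predecessors]\label{lem:pred}
Let $m_1\ge2$.
\begin{enumerate}[\upshape(i)]
\item The types $(m,1,1)$, $(m,2,1)$, $(m,1,1,1)$ have $r=1,3,4$ respectively. Every other type has $r\ge5$ and $r>p$.
\item If $r\ge4$ and $\mu\ne(2,1,1,1)$, the predecessor satisfies $r'\ge3$ and $r-r'<r'$. If also $r'=4$, then $r-r'\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For three blocks we use \eqref{eq:three}. If $m_3=1$, then $r=2m_2-1$, $p=m_2+1$ and $r-r'\le2$. If $m_3\ge2$, then $r\ge m_3(3m_2-1)/2>2m_2\ge p$ and $r-r'\le m_3$, so $r'\ge3m_3(m_3-1)/2$. Both assertions follow.

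Suppose there are at least four blocks. For $(2,1,1,1)$ we have $N=9$, and deleting a block of size one in \eqref{eq:delete} gives $\rho\ge2+2$. So $r=4$, and Proposition~\ref{prop:degree} gives $r=4$ for all $(m,1,1,1)$. If $n\ge6$ and $e_1=0$, the predecessor again has at least four blocks and $e_1'=0$, and $\nu_j\ge2$ by \eqref{eq:nu}. By induction,
\[
r\ge2n-6\qquad\text{when }e_1=0 .
\]
In general $r\ge2\bar n-6$ and $p\le\bar n-2$, which gives (i).

For (ii), the case $e_1\ge2$ is \eqref{eq:stable}. Otherwise $e_1'=0$ and $r'\ge2n-8$. For $n\ge8$, \eqref{eq:delete} gives $r-r'\le n-1<r'$. For $n=6,7$ we use $2r\le N-1\le\binom n2-2$. It gives $r\le6$ with $r'\ge4$, and $r\le9$ with $r'\ge6$, respectively.
\end{proof}

\subsection{the Galois group}
We first work out the type $(2,1,1,1)$, which starts the induction. Number the indices so that the block of size two is $\{1,5\}$, and take
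\[
A=aE_{12}+bE_{23}+cE_{34}+hE_{45}.
\]
The operator $L_A$ maps the span of $E_{13},E_{24},E_{35}$ to the span of the other six edges, and conversely. Explicitly,
\begin{align*}
-L_AE_{13}&=bE_{12}-cE_{14}-aE_{23},\\
-L_AE_{24}&=aE_{14}+cE_{23}-hE_{25}-bE_{34},\\
-L_AE_{35}&=bE_{25}+hE_{34}-cE_{45}.
\end{align*}
The squared frequencies are the eigenvalues of the Gram matrix of these three vectors. With $y=a^2+b^2+c^2+h^2-x$, the quartic $P$ therefore restricts, up to sign, to $x$ times
\begin{equation}\label{eq:cubic}
(y-h^2)\bigl(y(y-a^2)-4b^2h^2\bigr)-4a^2(y-a^2)c^2 .
\end{equation}
As a polynomial in $c$ over $\C[y,a,b,h]$, this is primitive and satisfies Eisenstein's criterion at $y-h^2$. So \eqref{eq:cubic} is irreducible.

\begin{proposition}[irreducibility]\label{prop:irred}
If $m_1\ge2$, then $P$ is irreducible over $\C(A)$.
\end{proposition}

\begin{proof}
We use induction on $n$. For $(1,1,1)$ the polynomial $P$ is linear. If $P$ were reducible for $(2,1,1,1)$, it would have a unique linear factor $Q$, and $Q$ would restrict to $x$ on the family above. By uniqueness, $Q$ is invariant under permutations of the three small blocks. Since $\sigma_Q$ vanishes on $E_{12}$ and $E_{23}$, Lemma~\ref{lem:factor} gives a contradiction.

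For any other type, let the predecessor be obtained by deleting from block $j$. By \eqref{eq:delete} and the definition of the $e_i$,
\begin{equation}\label{eq:restrict}
P|_{\fm'}=
\begin{cases}
x^*P'&\text{if }e_1>0,\\
x^*P'\,\psi_1\psi_2|_{\fm'}&\text{if }\mu=(k,k,1),\\
x^*P'\psi_j&\text{otherwise.}
\end{cases}
\end{equation}
The middle case is the only one in which the deletion makes some $e_i$ positive that was zero. In that case $\psi_1,\psi_2$ are linear. Write $P=P_1Q$, where $P_1$ is an irreducible factor whose restriction is divisible by $P'$. Suppose that $Q\ne1$.

\emph{Case $j=1$.} The space $\fm'$ contains an edge between any two blocks. By Lemma~\ref{lem:factor}, $Q|_{\fm'}$ is not a power of $x$. This rules out $e_1>0$.

In the last case of \eqref{eq:restrict} we get $Q|_{\fm'}=x^*\psi_1$. By Lemma~\ref{lem:factor}(ii), $Q$ depends only on $A_{\hat1}$. So $Q=\psi_1$, contrary to Lemma~\ref{lem:small}.

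For $\mu=(k,k,1)$, the restriction of $Q$ is that of $x^*\psi_1^\alpha\psi_2^\beta$ with $\alpha,\beta\in\{0,1\}$. By Lemma~\ref{lem:factor}(ii), $Q$ does not depend on $A_{12}$. Every $A$ with $A_{12}=0$ is $H$-conjugate to a point of $\fm'$, since $A_{13}$ is a single vector in $\R^k$. Hence $Q=\psi_1^\alpha\psi_2^\beta$, again contrary to Lemma~\ref{lem:small}.

\emph{Case $\mu=(2,1,\dots,1)$ with $n\ge6$.} By Lemma~\ref{lem:pred}, $\deg P_1>r/2$. So $P_1$ and $Q$ are invariant under all signed permutations of the indices that preserve the division into blocks. The restriction of $Q$ is $x^*$ or $x^*\psi_j$, and $\sigma_Q\ne0$. By this symmetry,
\[
\sigma_Q(A)=\sum_{u<v}A_{uv}^2 .
\]
Choose $\lfloor n/2\rfloor$ disjoint edges, leaving an index of block $1$ uncovered if $n$ is odd, and give them independent weights. Let $a$ be the weight of an edge avoiding block $1$ if $n$ is even, and of the edge meeting block $1$ if $n$ is odd. By ($\dagger$), the roots involving $a$ are the $(a\pm c)^2$, where $c$ runs over the other weights. On this family $\sigma_Q$ is a sum of some of the roots, and it has no term $ac$. So these roots occur in it in pairs, and the coefficient of $a^2$ is even. But that coefficient is $1$.
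\end{proof}

\begin{proposition}[Galois group]\label{prop:galois}
If $m_1\ge2$, the Galois group $\Gamma$ of $P$ over $\C(A)$ contains $\Alt_r$.
\end{proposition}

\begin{proof}
We use decomposition groups \cite[Chapter~VII, \S2]{La02} in the following form. Suppose the restriction of $P$ to a linear subspace has an irreducible factor of degree $r'$ and multiplicity one. Then a subgroup $\Delta\subseteq\Gamma$ preserves a set $\Omega$ of $r'$ roots and induces on it the Galois group of that factor.

The group $\Gamma$ is transitive by Proposition~\ref{prop:irred}, which suffices for $r\le3$. For $(2,1,1,1)$, the cubic \eqref{eq:cubic} shows that $3$ divides $\lvert\Gamma\rvert$, so $\Gamma\supseteq\Alt_4$.

In the other cases we use induction and the factor $P'$ in \eqref{eq:restrict}. It has multiplicity one because $r'>r/2$. The group induced by $\Delta$ on $\Omega$ contains $\Alt_{r'}$. The elements of $\Alt_{r'}$ that lift to elements of $\Delta$ fixing all other roots form a normal subgroup. The quotient has order at most $(r-r')!$.

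If $r'=3$ or $r'\ge5$, then $\Alt_{r'}$ is simple of order greater than $(r-r')!$, by Lemma~\ref{lem:pred}. If $r'=4$, then $(r-r')!\le2$, and $\Alt_4$ has no quotient of order $2$. In every case the quotient is trivial, so $\Gamma$ contains the alternating group supported on $\Omega$. The translates of $\Omega$ cover all roots and meet pairwise. Their alternating groups generate $\Alt_r$.
\end{proof}

\begin{theorem}[modified metric]\label{thm:modified}
Consider a flag manifold with the modified metric, with at least three blocks and with $m_1\ge2$. Suppose its type is not $(m,1,1)$, $(m,2,1)$ or $(m,1,1,1)$. Then parallel transport along geodesics has an eigenvalue formula of order $s$ if and only if $s\ge r$.
\end{theorem}

\begin{proof}
We have $r\ge5$ by Lemma~\ref{lem:pred}. The lower bound for the operator in \eqref{eq:modified} follows from Lemma~\ref{lem:eigen} and Propositions~\ref{prop:irred} and~\ref{prop:galois}.

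For the upper bound, adjoin the roots of $P$ and of $\psi_1$, noting that $\nu_1\le p<r$. Square roots then give all eigenvalues of $L_A$. As $L_A$ is generically diagonalizable, scalar exponentials and Lagrange interpolation give $\exp(tL_A/2)$.

Finally, $\rank A\le2p$, so the frame $e^{tA}$ has a formula of order $p<r$. Both bounds therefore hold for the embedded vector field as well.
\end{proof}

The exclusions are necessary. For two blocks, $L_A=0$. For complete flags, $\pi$ is the identity and $X(t)=e^{-tA/2}X(0)e^{tA/2}$. For the three listed families, $r\le4$ and $p\le3$, so radicals and scalar exponentials suffice.

\section{The comparison of geodesic and transport formulas}

The table gives the orders for some manifolds with $d=2$, where $k\ge2$. The second column is an eigenvalue order that suffices for the geodesics of both metrics. The last two columns are the exact minima from Theorems~\ref{thm:modified} and~\ref{thm:classical}, the latter along almost every geodesic.

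\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c}
 & geodesics & modified transport & classical transport\\
manifold & (eigenvalue) & (eigenvalue) & (Peano--Baker)\\ \hline
$\Flag(2,4;6)$ & $3$ & $5$ & $11$\\
$\Flag(5,10;200)$ & $10$ & $55$ & $114$\\
$\Flag(k,2k;3k)$ & $\lfloor3k/2\rfloor$ & $k(3k-1)/2$ & $3k^2-1$\\
$\Flag(k,2k;n)$, $n\ge4k-1$ & $2k$ & $k(5k-3)/2$ & $5k^2-2k-1$
\end{tabular}
\end{center}

For the canonical metric on the Stiefel manifold of $k$-frames in $\R^n$, the transport equation \cite[(2.27)]{EAS98} is that of the modified metric for the type $(n-k,1,\dots,1)$. If $n\ge2k-1$, then $\bar N_*=3k(k-1)/2$ and $\bar n=2k-1$. Proposition~\ref{prop:degree} and Theorem~\ref{thm:modified} give the following.

\begin{corollary}[Stiefel manifolds]
Let $k\ge4$ and $n\ge2k-1$. The least order $r$ of an eigenvalue formula for parallel transport on the canonical Stiefel manifold of $k$-frames in $\R^n$ satisfies
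\[
\tfrac34k(k-1)-k<r\le\tfrac34k(k-1).
\]
\end{corollary}

For large $k$ there is therefore no analogue of the Grassmann formula in \cite{EAS98} that uses only decompositions and exponentials of matrices of size $O(k)$. For exact formulas, the size $O(k^2)$ reached in \cite{NS24} is optimal up to a constant factor. For the classical metric we have not determined the least order on flag manifolds other than $\Flag(k,2k;n)$.

\end{document}
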